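# The Worst-Case Number of Projections in Distributional Sliced-Wasserstein Is Quadratic in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributional sliced-Wasserstein distance (DSW) maximizes an average of one-dimensional transport costs over distributions of directions that obey a diversity constraint. However, its definition does not say how many directions an optimal distribution must use. We show that the worst-case answer in dimension $d$ is $\Theta(d^2)$. For every pair of measures and every admissible constraint, some optimal distribution has $O(d^2)$ atoms. Conversely, for $d\ge100$ we construct instances that require more than $d(d+1)/2$ atoms, and instances that require $\Omega(d^2)$ atoms even when a relative error $d^{-3/2}$ in the cost is allowed. The sharpness of these examples rests on a new rank inequality: if a symmetric $n\times n$ matrix with nonnegative entries has at least $n-1$ positive eigenvalues, and its entrywise square is positive semidefinite, then that square has rank $\Omega(n)$.

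## 1 Introduction

Sliced distances compare two probability measures through their one-dimensional projections. Each projection requires a transport computation, so the number of directions governs the cost. The sliced-Wasserstein distance [2] averages over the whole sphere, while its max-sliced variant [5] keeps one direction. Nguyen, Ho, Pham and Bui [10] proposed the *distributional sliced-Wasserstein distance* (DSW), which optimizes the law of the direction subject to a bound on $\mathbb E|\theta^\top\theta'|$. Their aim was to capture the discrepancy with few projections. We ask how few are possible.

Two nearby problems have known answers. The first replaces the diversity constraint by linear constraints on second moments. Nguyen [9] showed that the resulting distance of order 2 is attained by $d(d+1)/2$ directions. However, the DSW constraint is quadratic in the distribution and has an indefinite kernel, so counting moments does not apply.

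The second problem is to minimize frame energies such as $\mathbb E|\theta^\top\theta'|$ with no other objective. The kernel is then positive semidefinite on the support of a minimizer (see [1, Lemma 2.4]). The Schur product theorem then yields a minimizer with at most $d(d+1)/2$ atoms on any compact set of directions; see Park [11, Corollary 1.1] and the earlier work credited there. However, the transport objective in DSW allows one nonpositive eigenvalue. For general matrices, one such eigenvalue destroys the rank bound behind this argument (Section 3.2).

**Our contributions.** We determine the order of the worst-case number of directions.

1. First, we construct examples. Exact computation can require more than $d(d+1)/2$ directions when $d\ge100$, so the bound from the two nearby problems fails for DSW. For $d\ge6$ and $\varepsilon\le1/32$, a relative error $\varepsilon$ in the cost can require $\Omega(\min\{d^2,d\varepsilon^{-2/3}\})$ directions.
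2. Second, we prove that no example requires more than $O(d^2)$ directions, with no logarithmic factor and no relaxation of the constraint. This is the main part of the work, and it follows from the rank inequality in the abstract. The constant is absolute but very large.

**Organization.** Section 2 recalls the definitions. Section 3 states the results, Section 4 describes the configurations behind the lower bounds, and Section 5 lists open questions. Proofs are in the Appendices.

**Notation.** We write $\circ$ for the entrywise product, $\preceq$ for the semidefinite order, $J$ for the all-ones matrix, and $P_S$ for a principal submatrix. The set $\mathcal P_p(\mathbb R^d)$ consists of the probability measures with finite $p$-th moment, and $\theta_\sharp\mu$ is the image of $\mu$ under $x\mapsto\theta^\top x$. Throughout, $d\ge2$ and $1\le p<\infty$.

## 2 Background

### 2.1 Distributional sliced-Wasserstein distance

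For $\mu,\nu\in\mathcal P_p(\mathbb R^d)$ and a probability measure $\sigma$ on $\mathbb S^{d-1}$, put
$$V(\theta)=W_p^p(\theta_\sharp\mu,\theta_\sharp\nu),\qquad \mathcal E(\sigma)=\iint|\theta^\top\theta'|\,d\sigma(\theta)\,d\sigma(\theta'),$$
where $W_p$ is the Wasserstein distance. The function $V$ is continuous and even. We call $\mathcal E(\sigma)$ the *energy* of $\sigma$. Let $\mathbb M_C=\{\sigma:\mathcal E(\sigma)\le C\}$, and call $C$ *admissible* if this set is nonempty. Following [10],
$$\mathrm{DSW}_p^p(\mu,\nu;C)=\sup_{\sigma\in\mathbb M_C}\int V\,d\sigma. \tag{1}$$

### 2.2 Dual form

In computations, [10] fixes $\lambda\ge0$ and uses the penalized problem
$$\sup_\sigma\Big\{\Big(\int V\,d\sigma\Big)^{1/p}-\lambda\,\mathcal E(\sigma)\Big\}, \tag{2}$$
where $\sigma$ ranges over all probability measures on the sphere. Both suprema are attained, by weak compactness.

## 3 The Number of Projections in DSW

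### 3.1 Definition and matching bounds

**Definition 1.** Let $\mathrm{DSW}_{p,m}$ be defined by (1) with $\sigma$ restricted to have at most $m$ atoms, an empty supremum being zero. Let $N_p(d)$ be the least $m$ such that $\mathrm{DSW}_{p,m}=\mathrm{DSW}_p$ for all $\mu,\nu\in\mathcal P_p(\mathbb R^d)$ and all admissible $C$.

Both the directions and their weights may depend on $\mu$ and $\nu$.

**Theorem 1.** *There is an absolute constant $K$ such that, for all $\mu,\nu\in\mathcal P_p(\mathbb R^d)$, all admissible $C$ and all $\lambda\ge0$, each of the problems (1) and (2) has a maximizer with at most $Kd^2$ atoms.*

Appendix A.1 contains the proof. It uses only the continuity of $V$, so it also covers nonlinear projections indexed by the sphere whenever their cost is continuous. The next result shows that the order $d^2$ cannot be lowered.

**Theorem 2.** *Fix $p\ge1$. In each case below there exist finitely supported probability measures $\mu,\nu$ on $\mathbb R^d$ and an admissible $C$ with the stated property.*

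*(a) If $d\ge7$, every maximizer of (1) has at least $d(d+1)/2$ atoms.*

*(b) If $d\ge100$, every maximizer of (1) has at least $d(d+1)/2+1$ atoms.*

*(c) If $d\ge6$ and $0<\varepsilon\le1/32$, then*
$$\mathrm{DSW}_{p,m}^p(\mu,\nu;C)<(1-\varepsilon)\,\mathrm{DSW}_p^p(\mu,\nu;C)\quad\text{for all } m\le\tfrac1{132}\min\{d^2,\,d\varepsilon^{-2/3}\}.$$

Appendix A.2 contains the proof. Together, the two theorems give
$$N_p(d)=\Theta(d^2)\quad\text{uniformly in }p.$$

### 3.2 A rank inequality for entrywise squares

Theorem 1 is deduced from the following statement, applied to the matrix $(|\theta_i^\top\theta_j|)$.

**Theorem 3.** *There is an absolute constant $K\ge1$ with the following property. Let $A$ be a real symmetric matrix of order $n\ge2$ with nonnegative entries and at least $n-1$ positive eigenvalues. If $A\circ A\succeq0$, then*
$$n\le K\operatorname{rank}(A\circ A).$$

**Remark.** Neither positivity assumption can be removed. The matrix $2I-J$ has $n-1$ positive eigenvalues, but its entrywise square $J$ has rank one. Next, take distinct $t_i\in(0,1/2)$ and let $A_{ij}=f(t_it_j)$, where $f(x)=(1-2x)\sqrt{1-x}$. All Taylor coefficients of $f$ except the linear one are positive, so $A$ has at least $n-1$ positive eigenvalues. Its entries are positive, but $\operatorname{rank}(A\circ A)\le4$.

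The proof, in Appendix B, has three steps.

1. A fixed point argument replaces $A$ by a positive definite $P$ such that $P\circ P-2P$ is positive semidefinite, with rank at most that of $A\circ A$.
2. If this rank is small, we find a large index set $T$ and a Schur complement $X$ such that $P_T\circ X\preceq\frac32X$ on a subspace of small codimension.
3. We show that this is incompatible with $P\circ P\succeq2P$.

The second step uses diagonal scaling in the manner of Forster [6] and maximal-volume submatrices [8]. The third adapts Petridis's idea of passing to a subobject of least growth [12]. Growth is measured here by a log-determinant, as in operator scaling [7].

## 4 Examples

The lower bounds use unit vectors $x_1,\dots,x_N$ whose matrix $A=(|x_a^\top x_b|)$ has constant row mean $C_0$ and satisfies $A\succeq\gamma I$ with $\gamma>0$. If a probability vector $w$ has at most $m$ nonzero entries, expanding around the uniform vector gives
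$$w^\top Aw\ge C_0+\gamma\big\|w-\tfrac1N\mathbf 1\big\|^2\ge C_0+\gamma\Big(\frac1m-\frac1N\Big). \tag{3}$$
Thus omitting directions costs energy.

### 4.1 Edges of a simplex

Let $n=d+1\ge8$ and $s=4/n$, and identify $\mathbb R^d$ with $\mathbf 1^\perp\subset\mathbb R^n$. For each of the $N=d(d+1)/2$ pairs $a=\{i,j\}$, let
$$x_a=\frac{e_i+e_j-(2/n)\mathbf 1}{\sqrt{2-s}}.$$
This is the classical two-distance set of edge midpoints. The matrix $G_{ab}=|a\cap b|$ is positive semidefinite with row mean $s$, and $x_a^\top x_b=(G_{ab}-s)/(2-s)$. Checking the cases $G_{ab}=0,1,2$ gives
$$(2-s)A=(1-2s)G+sJ+2sI.$$
Hence (3) holds with $\gamma=4/(n-2)$ and $C_0=\gamma(1-s+1/N)\le\gamma$.

### 4.2 Orthogonal sums of equiangular lines

Let $q\ge4$ be a power of 4. There are $q/2+1$ orthonormal bases of $\mathbb R^q$ such that $|y^\top y'|=q^{-1/2}$ whenever $y,y'$ belong to different bases [3]. Keep $q/2$ of these bases. Replace each vector $y$ of the $b$-th basis by the normalization of $(y,q^{-1/4}e_b)\in\mathbb R^{3q/2}$.

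The resulting $q^2/2$ vectors have pairwise absolute inner product $\alpha=1/(\sqrt q+1)$. This is a version of de Caen's construction [4]. Taking $\ell$ copies in mutually orthogonal subspaces, we obtain
$$N=\frac{\ell q^2}2,\qquad \gamma=1-\alpha,\qquad \frac{NC_0}{\gamma}=\frac{q^{3/2}}2+1\le q^{3/2}. \tag{4}$$

## 5 Conclusion

DSW can always be realized by $O(d^2)$ weighted projections, and some instances need that many. Our argument gives neither a practical constant nor an algorithm for finding the projections. It remains open whether $N_p(d)=(\frac12+o(1))d^2$, and whether the rate $d\varepsilon^{-2/3}$ is sharp when $\varepsilon$ is much larger than $d^{-3/2}$.

---

# Supplement

Appendix A proves Theorem 1 from Theorem 3, and then proves Theorem 2. Appendix B proves Theorem 3 and is independent of Appendix A.

## A Proofs

### A.1 Proof of Theorem 1

It suffices to replace an arbitrary $\sigma$ by a measure with at most $Kd^2$ atoms, the same integral of $V$, and no larger energy.

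First let $\sigma$ be finitely supported. Call a probability vector on its atoms *feasible* if it gives the same integral of $V$ and no larger energy. Choose a feasible vector with smallest support $\{\theta_1,\dots,\theta_n\}$ and discard the other atoms. Every feasible vector on these $n$ atoms has full support. Let $w$ be one of least energy, and put
$$A=(|\theta_i^\top\theta_j|),\qquad E=\Big\{c\in\mathbb R^n:\sum_ic_i=\sum_ic_iV(\theta_i)=0\Big\}.$$

Suppose a nonzero $c\in E$ has $c^\top Ac\le0$. The energy is then concave on the segment where the line $w+tc$ meets the simplex. One endpoint is therefore feasible and has smaller support, which is impossible. Hence $A$ is positive definite on $E$.

Minimality of the energy gives $c^\top Aw=0$ for $c\in E$. Also $w^\top Aw>0$ and $w\notin E$. Thus $A$ is positive definite on $E\oplus\mathbb Rw$, which has dimension at least $n-1$.

The matrix $A\circ A$ is the Gram matrix of the $\theta_i\theta_i^\top$, so it is positive semidefinite of rank at most $d^2$. Theorem 3 gives $n\le Kd^2$, the case $n=1$ being trivial.

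For general $\sigma$, apply this to finitely supported measures converging weakly to $\sigma$. The probability measures with at most $Kd^2$ atoms form a weakly compact set, and both functionals are weakly continuous. A limit point of the replacements has the required properties. ∎

### A.2 Proof of Theorem 2

Fix an admissible $C$. For a bounded Borel function $g\ge0$, let $\operatorname{val}(g)=\sup_{\sigma\in\mathbb M_C}\int g\,d\sigma$. Let $\operatorname{val}_m(g)$ be the same supremum over measures with at most $m$ atoms.

**Lemma 1.** *Let the unit vectors $x_1,\dots,x_N$ span distinct lines. Let $g$ equal $g_a\in(0,1]$ at $\pm x_a$ and vanish elsewhere. If $\operatorname{val}_m(g)<\kappa\operatorname{val}(g)$, then $\mathrm{DSW}_{p,m}^p(\mu,\nu;C)<\kappa\,\mathrm{DSW}_p^p(\mu,\nu;C)$ for some finitely supported $\mu,\nu$.*

*Proof.* For small $\delta$, let $g^\delta$ equal $g_a$ on the disjoint closed caps of radius $\delta$ around $\pm x_a$, and zero elsewhere. These functions are upper semicontinuous and decrease to $g$.

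If $\sigma_\delta\to\sigma$ weakly along a sequence $\delta\to0$, then $\limsup\int g^\delta d\sigma_\delta\le\int g^{\delta'}d\sigma$ for each fixed $\delta'$. Compactness therefore gives $\operatorname{val}_m(g^\delta)\to\operatorname{val}_m(g)$. Fix $\delta$ with $\operatorname{val}_m(g^\delta)<\kappa\operatorname{val}(g)$.

Choose smooth even functions $\psi_a:\mathbb S^{d-1}\to[0,1]$, supported in the respective caps, with $\psi_a(x_a)=1$. Choose a nonzero real $\chi\in C_c^\infty((1,2))$. Define real Schwartz functions $h_a$ on $\mathbb R^d$ and $h$ on $\mathbb R$, all of integral zero, by
$$\widehat h_a(\xi)=\psi_a(\xi/\|\xi\|)\chi(\|\xi\|),\qquad \widehat h(t)=\chi(|t|).$$
By the Fourier slice theorem, the projection of $h_a$ along $\theta$ is $\psi_a(\theta)h$.

Let $\mu$ have density $\rho\propto(1+\|x\|^2)^{-d-p}$, and let $\bar\rho$ be the common density of its projections. Scale $\chi$ so that $\sum_a|h_a|\le\rho$. For $t\in[0,1]$, the function $\bar\rho+th$ is then a probability density with finite $p$-th moment.

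The function $\Omega(t)=W_p^p(\bar\rho,\bar\rho+th)$ is continuous, convex and nonnegative, with $\Omega(0)=0<\Omega(1)$. In particular it is nondecreasing. Choose $t_a\in[0,1]$ with $\Omega(t_a)=g_a\Omega(1)$, and let $\nu$ have density $\rho+\sum_at_ah_a$. Then
$$V(\theta)=\Omega\Big(\sum_at_a\psi_a(\theta)\Big),\qquad\text{so}\qquad g\le V/\Omega(1)\le g^\delta.$$
This gives the strict inequality. Finally, approximate $\mu$ and $\nu$ in $W_p$ by finitely supported measures. Projections are 1-Lipschitz, so $V$ changes by a uniformly small amount and the strict inequality persists. ∎

Take a configuration from Section 4, set $C=C_0$, and let $g$ be the indicator of $\{\pm x_a\}$. Then $\operatorname{val}(g)=1$. If $\sigma\in\mathbb M_C$ has at most $m\le N$ atoms and gives mass $u$ to these lines, its energy is at least $u^2$ times the right side of (3). Hence
$$\operatorname{val}_m(g)\le\Big(1+\frac\gamma{C_0}\Big(\frac1m-\frac1N\Big)\Big)^{-1/2}. \tag{5}$$

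**(a)** Use Section 4.1, inequality (5) with $m=N-1$, and Lemma 1 with $\kappa=1$.

**(b)** We add one line to the configuration of Section 4.1. Let $k=\lfloor n/3\rfloor$. Let $z$ be the normalization of a vector with $k$ entries equal to $n-k$ and $n-k$ entries equal to $-k$. It spans a new line in $\mathbf 1^\perp$. Any two entries of the unnormalized vector have a sum of absolute value at least $k$. For $n\ge101$, it follows that
$$|z^\top x_a|\ge\sqrt{\frac{k}{2n(n-k)}}\ge\sqrt{\frac{0.24}{n}}\ge\frac4{n-2}\ge C_0.$$

Consider a probability measure on the $N+1$ lines that misses one of the original lines and gives mass $t$ to $\pm z$. By (3), its energy is at least
$$C_0+(1-t)^2\frac{\gamma}{N(N-1)}+t^2(1-C_0).$$
Let $C_1>C_0$ be the minimum of this expression over $t\in[0,1]$. Choose $C\in(C_0,C_1)$. Let $g$ equal $1$ at $\pm z$, equal $\zeta=\sqrt{C/C_1}$ at each $\pm x_a$, and vanish elsewhere. Mixing a little mass at $z$ into the uniform measure on the $x_a$ shows that $\operatorname{val}(g)>\zeta$.

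Now let $\sigma\in\mathbb M_C$ have at most $N$ atoms. If it misses $\pm z$, then $\int g\,d\sigma\le\zeta$. Otherwise it misses an original line, so its total mass $u$ on the $N+1$ lines satisfies $u^2C_1\le C$. Again $\int g\,d\sigma\le u\le\zeta$. Lemma 1 applies with $m=N$ and $\kappa=1$.

**(c)** Let $q$ be the largest power of 4 not exceeding $\min\{2d/3,(4\varepsilon)^{-2/3}\}$. Then $q\ge4$ and $q\ge\frac1{11}\min\{d,\varepsilon^{-2/3}\}$. Use Section 4.2 with $\ell=\lfloor2d/(3q)\rfloor\ge d/(3q)$. By (4) and (5),
$$\operatorname{val}_{N/2}(g)\le(1+q^{-3/2})^{-1/2}<1-\tfrac14q^{-3/2}\le1-\varepsilon.$$
Since $N/2\ge dq/12$, Lemma 1 with $\kappa=1-\varepsilon$ completes the proof. ∎

## B Proof of the Rank Inequality

### B.1 Preliminaries

For symmetric matrices, write $X\preceq_rY$ if $x^\top Xx\le x^\top Yx$ on a subspace of codimension at most $r$. Such inequalities can be chained by adding the subscripts. They persist under linear substitutions, including restriction to principal submatrices. Counting the eigenvalues of $Y^{-1/2}XY^{-1/2}$ above 1 gives
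$$X\preceq_{\operatorname{tr}(Y^{-1}X)}Y\qquad(X\succeq0,\ Y\succ0). \tag{6}$$

We use the Schur product theorem in the following form. If $B,X\succeq0$, then $B\circ X\succeq0$. If in addition $B$ has positive diagonal and $X\succ0$, then $B\circ X\succ0$. For such $B$, any $U\succ0$ and any symmetric $Z$, we have
$$B\circ(ZU^{-1}Z)\succeq(B\circ Z)(B\circ U)^{-1}(B\circ Z). \tag{7}$$
To see this, multiply $\left(\begin{smallmatrix}U&Z\\Z&ZU^{-1}Z\end{smallmatrix}\right)$ entrywise by $\left(\begin{smallmatrix}B&B\\B&B\end{smallmatrix}\right)$ and take a Schur complement.

Call $P$ *normalized* if $P\succ0$, all its entries are at least 1, and $P\circ P\succeq2P$. Principal submatrices of normalized matrices are normalized. The next two propositions are proved in Appendices B.3 and B.4.

**Proposition 1.** *There is an absolute constant $c_0>0$ with the following property. If $P$ is normalized of order $n$, $X_0\succ0$, and $P\circ X_0\preceq_r\frac32X_0$, then $r\ge c_0n$.*

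**Proposition 2.** *There is an absolute constant $K_1$ such that every normalized $P$ of order $n$ satisfies $n\le K_1\big(1+\operatorname{rank}(P\circ P-2P)\big)$.*

### B.2 Proof of Theorem 3

**Lemma 2.** *Suppose a symmetric matrix $A$ has $n-1\ge1$ positive eigenvalues and one negative eigenvalue, and $A\circ A\succeq0$. Then there is $v\in\mathbb R^n$ such that $A+vv^\top$ is positive semidefinite of rank $n-1$ and*
$$A\circ A\succeq(vv^\top)\circ(vv^\top).$$

*Proof.* On $\mathbb R^{n-1}\times\mathbb R$, use the form $[(y,t),(y',t')]=y^\top y'-tt'$. There is a basis $u_1,\dots,u_n$ with $A_{ij}=[u_i,u_j]$. For $u=(y,t)$, put $\alpha(u)=(yy^\top,t^2)$ and $\beta(u)=\sqrt2\,ty$. With Euclidean inner products,
$$[u,u']^2=\langle\alpha(u),\alpha(u')\rangle-\langle\beta(u),\beta(u')\rangle.$$
Thus $A\circ A\succeq0$ says that $\|\sum c_i\beta(u_i)\|\le\|\sum c_i\alpha(u_i)\|$ for all $c$. So there is a linear contraction $\Gamma$ with $\Gamma\alpha(u_i)=\beta(u_i)$. We extend it by zero on the orthogonal complement of the $\alpha(u_i)$.

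The continuous map $y\mapsto\Gamma\alpha(y,1)/\sqrt2$ sends the closed unit ball into itself. By Brouwer's theorem it has a fixed point $y_0$. The vector $u_0=(y_0,1)$ also satisfies $\Gamma\alpha(u_0)=\beta(u_0)$, and therefore
$$\big([u_i,u_j]^2\big)_{0\le i,j\le n}\succeq0. \tag{8}$$

Let $\gamma=-[u_0,u_0]\ge0$. If $\gamma=0$, then (8) forces $[u_0,u_i]=0$ for all $i$, contradicting nondegeneracy. So $\gamma>0$, and we set $v_i=[u_i,u_0]/\sqrt\gamma$.

The Schur complement of the $(0,0)$ entry in (8) is $A\circ A-(vv^\top)\circ(vv^\top)$. Finally, $A+vv^\top$ is the Gram matrix of the projections of the $u_i$ onto the $[\cdot,\cdot]$-orthogonal complement of $u_0$. That complement is positive definite of dimension $n-1$. ∎

Now let $A$ be as in Theorem 3, and let $r=\operatorname{rank}(A\circ A)\ge1$. If $A\succeq0$, it has a positive definite principal submatrix of order $n-1$, and the Schur product theorem gives $r\ge n-1$.

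Otherwise apply Lemma 2 and put $Q=A+vv^\top$. The matrix
$$Q\circ Q-2Q\circ(vv^\top)=A\circ A-(vv^\top)\circ(vv^\top)$$
lies between $0$ and $A\circ A$, so its rank is at most $r$. Choose $n-1$ indices on which $Q$ is positive definite. At most $r$ of them have $v_i=0$, because $A\circ A=Q\circ Q\succ0$ on those indices.

Hence, on at least $(n-1-r)/2$ of the chosen indices, the $v_i$ are nonzero and share a sign. On these indices define
$$P_{ij}=\frac{Q_{ij}}{v_iv_j}=1+\frac{A_{ij}}{v_iv_j}\ge1.$$
Then $P$ is normalized and $\operatorname{rank}(P\circ P-2P)\le r$. Proposition 2 gives $n\le(2K_1+1)(r+1)\le(4K_1+2)r$. ∎

### B.3 Proof of Proposition 1

Put
$$\Phi(X)=P\circ X,\qquad \Psi(X)=\Phi(X)+\tfrac1{400}X,\qquad \Delta(U,U')=\operatorname{tr}\big(U^{-1}(U-U')\big).$$
Both $\Phi$ and $\Psi$ preserve the semidefinite order and are self-adjoint for the trace inner product.

**Lemma 3.** *Let $X\succ0$ and $Y=\Psi(X)$. If $\Phi(X)\preceq_\rho\frac85X$ and $\Phi(Y^{-1})\preceq\tau X^{-1}$, then $\tau\rho\ge10^{-5}n$.*

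*Proof.* Let $X'=X+\Phi(X)/18$ and $Z=\Phi(X')$. The hypothesis $P\circ P\succeq2P$ gives $\Phi(\Phi(X))\succeq2\Phi(X)$. Hence
$$\Phi(X)\preceq Z\preceq\tfrac59\Phi(\Phi(X))\preceq\tfrac59\Phi(Y). \tag{9}$$

Let $\Pi$ be the spectral projection of $X^{-1/2}\Phi(X)X^{-1/2}$ for the eigenvalues above $8/5$. Its rank is at most $\rho$. With $Q=X^{1/2}\Pi X^{-1/2}$, we get
$$(I-Q)\Phi(X)(I-Q)^\top\preceq\tfrac85X,\qquad \operatorname{tr}\big(X'^{-1}Q\Phi(X)Q^\top\big)\le18\rho. \tag{10}$$

Decomposing $P$ into rank-one terms gives $\Phi(U)=\sum_aD_aUD_a$ with diagonal matrices $D_a$. These commute, so $D_bY^{1/2}=D_bYY^{-1/2}=E_b+F_b+G_b$, where
$$\begin{aligned}
E_b&=\tfrac1{400}D_bXY^{-1/2},\\
F_b&=\sum_aD_a(I-Q)D_bXD_aY^{-1/2},\\
G_b&=\sum_aD_aQD_bXD_aY^{-1/2}.
\end{aligned}$$
For a family $M=(M_b)$, define the norm $\|M\|_Z^2=\sum_b\|Z^{-1/2}M_b\|_{\mathrm F}^2$. By (9),
$$\|E+F+G\|_Z^2=\operatorname{tr}(Z^{-1}\Phi(Y))\ge\tfrac95n.$$
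We bound the three terms separately.

First, $XY^{-1}X\preceq400X$ gives $\sum_bE_bE_b^\top\preceq\Phi(X)/400$. Thus $\|E\|_Z^2\le n/400$.

Second, the block column $(X^{1/2}D_aY^{-1/2})_a$ is a contraction, since $\Phi(X)\preceq Y$. The matrix $F_b$ is the block row $(D_a(I-Q)D_bX^{1/2})_a$ times this column. Hence
$$\sum_bF_bF_b^\top\preceq\Phi\big((I-Q)\Phi(X)(I-Q)^\top\big)\preceq\tfrac85\Phi(X),$$
and $\|F\|_Z^2\le\frac85n$.

Third, the block row $(Z^{-1/2}D_aX'^{1/2})_a$ is a contraction, since $Z=\Phi(X')$. Hence
$$\begin{aligned}
\|G\|_Z^2&\le\sum_{a,b}\big\|X'^{-1/2}QD_bXD_aY^{-1/2}\big\|_{\mathrm F}^2\\
&=\operatorname{tr}\Big(X'^{-1}Q\,\Phi\big(X\Phi(Y^{-1})X\big)\,Q^\top\Big)\le18\tau\rho,
\end{aligned}$$
where we used $X\Phi(Y^{-1})X\preceq\tau X$ and (10).

The triangle inequality now gives $\sqrt{18\tau\rho/n}\ge\sqrt{9/5}-\sqrt{8/5}-1/20>0.026$, which implies the claim. ∎

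The second hypothesis of Lemma 3 can be arranged by decreasing the matrix.

**Lemma 4.** *For $U\succ0$ and $\tau>1$, there is $0\prec X\preceq U$ with*
$$\Phi(\Psi(X)^{-1})\preceq\tau X^{-1},\qquad \tau\Delta(U,X)\le\Delta(\Psi(U),\Psi(X)).$$

*Proof.* Minimize $\log\det\Psi(X)-\tau\log\det X$ over $0\prec X\preceq U$. Since $\Psi(X)\succeq X/400$, the objective tends to infinity as $\det X\to0$. So a minimizer $X$ exists. Put $Y=\Psi(X)$. In every feasible direction $H$,
$$\operatorname{tr}(Y^{-1}\Psi(H))\ge\tau\operatorname{tr}(X^{-1}H). \tag{11}$$
The directions $H=-xx^\top$ give $\Phi(Y^{-1})\preceq\Psi(Y^{-1})\preceq\tau X^{-1}$.

The direction $H=X-XU^{-1}X$ is also feasible, since $U-X-H=(U-X)U^{-1}(U-X)\succeq0$. For this $H$, the right side of (11) is $\tau\Delta(U,X)$. By (7) with $B=P+J/400$, we have $\Psi(H)\preceq Y-Y\Psi(U)^{-1}Y$. So the left side is at most $\Delta(\Psi(U),Y)$. ∎

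We now prove Proposition 1. Let $m=2\cdot10^8$ and $\tau_j=m^{m+1-j}$ for $1\le j\le m$. Starting from $X_0$, obtain $X_j$ from $X_{j-1}$ by Lemma 4 with parameter $\tau_j$. Put
$$Y_j=\Psi(X_j),\qquad b_j=\Delta(Y_{j-1},Y_j)\in[0,n],\qquad s_j=\sum_{i\le j}\frac{b_i}{\tau_i}\le\frac{2n}m.$$

Since $X_0^{-1}\preceq X_{i-1}^{-1}$, we have $\Delta(X_0,X_j)\le\sum_{i\le j}\Delta(X_{i-1},X_i)\le s_j$. Applying (6) to $X_0-X_j$ and $X_0/16$ gives $X_0\preceq_{16s_j}\frac{16}{15}X_j$. Consequently,
$$\Phi(X_j)\preceq\Phi(X_0)\preceq_{r+16s_j}\tfrac85X_j, \tag{12}$$
and likewise $Y_0\preceq_{r+16s_m}2X_m\preceq800Y_m$.

Let $E$ be a subspace of codimension at most $r+32n/m$ on which $Y_0\preceq800Y_m$. For any $Y_{j-1}$-orthonormal basis $(x_k)$, we have $b_j=\sum_k(1-x_k^\top Y_jx_k)$, and every term lies in $[0,1]$. Choose a basis that starts with a basis of $E$ diagonalizing the restricted form $Y_j|_E$. The inequality $1-t\le-\log t$ gives
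$$b_j\le r+\frac{32n}m+\log\frac{\det(Y_{j-1}|_E)}{\det(Y_j|_E)}.$$

The logarithms sum over $j$ to at most $n\log800\le7n$. Hence some $j$ has $b_j\le r+39n/m$. For this $j$,
$$\tau_js_j\le b_j+n\sum_{i<j}m^{i-j}\le r+\frac{41n}m.$$
Lemma 3 and (12) yield
$$10^{-5}n\le\tau_j(r+16s_j)\le(m^m+16)r+\frac{656n}m.$$
Since $656/m<5\cdot10^{-6}$, we may take $c_0=5\cdot10^{-6}/(m^m+16)$. ∎

### B.4 Proof of Proposition 2

For $X\succeq0$ and diagonal $W\succ0$, define
$$e(X;W)=\operatorname{tr}\big(X(X+W)^{-1}\big).$$
This is the sum of $t/(1+t)$ over the eigenvalues $t$ of $W^{-1/2}XW^{-1/2}$. It is nonincreasing in $W$, and is unchanged when both matrices undergo the same diagonal congruence. We need two further properties.

- **(e1)** If $X,Y\succeq0$ and $X\preceq_rY$, then $e(X;W)\le e(Y;W)+r$. Also, $e(X_S;W_S)\le e(X;W)$. Both follow from the min-max principle.
- **(e2)** If $B\succeq0$ has unit diagonal, then $e(B\circ X;W)\ge e(X;W)$. Indeed, reduce to $W=I$ and take traces in (7) with $Z=I$ and $U=I+X$.

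The next lemma is where we use that the entries of $P$ are at least 1.

**Lemma 5.** *For every $\beta\in(0,1]$ there is $L(\beta)$ with the following property. If $P$ is normalized of order $n$, the matrix $R=P\circ P-2P$ has rank at most $r$, and $\beta I\preceq_rP$, then $n\le L(\beta)(r+1)$.*

*Proof.* Let $\eta=\beta/8$. The hypotheses pass to principal submatrices, so we may treat the indices with $R_{ii}\le\eta$ and those with $R_{ii}>\eta$ separately. Note that $P_{ij}=1+\sqrt{1+R_{ij}}$.

Suppose all $R_{ii}\le\eta$. Then $|R_{ij}|\le\eta$, so $|P_{ij}-2|\le\eta$. The matrix $P'=P-Pe_1e_1^\top P/P_{11}$ is positive semidefinite, with diagonal entries at most
$$2+\eta-\frac{(2-\eta)^2}{2+\eta}\le4\eta=\frac\beta2.$$
Since $\beta I\preceq_{r+1}P'$, it has at least $n-r-1$ eigenvalues of size at least $\beta$. Taking traces gives $n\le2(r+1)$.

Suppose instead that all $R_{ii}>\eta$. Then $H=\operatorname{diag}(P_{ii}/2)\succeq\gamma I$, where $\gamma=(1+\sqrt{1+\eta})/2>1$. Write $P=2H^{1/2}BH^{1/2}$, so that $B\succeq0$ has unit diagonal. For every diagonal $W\succ0$, properties (e2) and (e1) give
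$$e(P;WH^{-1})\le e(B\circ P;WH^{-1})=e(P\circ P;2W)\le e(P;W)+r.$$
Start from $e(P;8H)\le\operatorname{tr}((8H)^{-1}P)=n/4$. Iterate $\ell+1$ times, where $\ell=\ell(\beta)$ is an integer with $8\gamma^{-\ell}\le\beta$. We obtain
$$\frac n2-r\le e(P;\beta I)\le e(P;8H^{-\ell})\le\frac n4+(\ell+1)r.$$
Thus $n\le4(\ell+2)r$. ∎

**Lemma 6.** *For every $P\succ0$ of order $n$, there is a diagonal $W\succ0$ with $e(P;W)=2n/3$ and $P\circ P\succeq\frac29W^2$.*

*Proof.* Minimize $\log\det(P+W)-\frac13\sum_i\log w_i$ over $W=\operatorname{diag}(w_i)\succ0$. Expanding in principal minors gives $\det(P+W)\ge c\prod_i(1+w_i)$ for some $c>0$, so a minimizer exists.

Let $\widetilde P=W^{-1/2}PW^{-1/2}$ and $Z=\widetilde P(I+\widetilde P)^{-1}$. Stationarity says that $Z_{ii}=2/3$ for all $i$, which proves the first claim.

Since $0\preceq Z\preceq I$, we have $\sum_jZ_{ij}^2\le2/3$. So $Z\circ Z$ has diagonal entries $4/9$ and off-diagonal row sums at most $2/9$. As $\widetilde P\succeq Z$, it follows that $\widetilde P\circ\widetilde P\succeq Z\circ Z\succeq\frac29I$. ∎

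We now prove Proposition 2. Let $r=\operatorname{rank}(P\circ P-2P)$, and take $W=\operatorname{diag}(w_i)$ from Lemma 6. Then
$$\tfrac19W^2\preceq_rP. \tag{13}$$
Fix the absolute constants $\delta=c_0/32$, $\omega=\delta^4/81^2$ and $L=L(\omega^2/9)$. Applying Lemma 5 to the indices with $w_i>\omega$ gives
$$\#\{i:w_i>\omega\}\le L(r+1). \tag{14}$$

**Choice of a Schur complement.** Let $S_1$ maximize $\det P_S/\prod_{i\in S}(9w_i)$ over all index sets $S$, the empty set having value 1. Removing an index shows that $(P_{S_1}^{-1})_{ii}\le1/(9w_i)$. Therefore
$$\tfrac23n\ge e(P_{S_1};W_{S_1})\ge|S_1|-\operatorname{tr}(W_{S_1}P_{S_1}^{-1})\ge\tfrac89|S_1|,$$
so $|S_1|\le3n/4$.

Let $S_2$ maximize $\det P_S/\prod_{i\in S}w_i^{3/2}$ over all $S\supseteq S_1$. One of the two pairs
$$(S,T)=(S_1,\,S_2\setminus S_1),\qquad (S,T)=(S_2,\,S_2^c)$$
has $|T|\ge n/8$. For such a pair, let
$$X=P_T-P_{T,S}P_S^{-1}P_{S,T}\succ0.$$
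Then $X_{ii}=\det P_{S\cup\{i\}}/\det P_S$. Extend each $x\in\mathbb R^T$ to $\hat x\in\mathbb R^n$ by the values $-P_S^{-1}P_{S,T}x$ on $S$ and zero outside $S\cup T$. This extension is linear, and $\hat x^\top P\hat x=x^\top Xx$.

**The entrywise square of $X$ is small.** We compare $X$ with a diagonal matrix $U$.

- For the first pair, maximality of $S_1$ gives $X_{ii}\le9w_i$. Maximality of $S_2$ gives $(X^{-1})_{ii}=(P_{S_2}^{-1})_{ii}\le w_i^{-3/2}$. Put $U=\delta W_T^{3/2}$. Then $U\preceq_{\delta n}X$ by (6), and $X_{ii}^2/U_{ii}\le81\sqrt{w_i}/\delta$.
- For the second pair, maximality of $S_2$ gives $X_{ii}\le w_i^{3/2}$. Put $U=W_T^2/9$. Applying (13) to $\hat x$ gives $U\preceq_rX$. Also $X_{ii}^2/U_{ii}\le9w_i$.

In both cases, $X_{ii}^2/U_{ii}\le\delta$ whenever $w_i\le\omega$. Apply (6) to $X\circ X$ and $U$ on these indices, and use (14) to count the others. This gives
$$X\circ X\preceq_{\delta n+L(r+1)}U\preceq_{\delta n+r}X. \tag{15}$$

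**Conclusion.** Let $\widehat X$ be $X$ padded with zeros to the index set $S\cup T$. On this set $P-\widehat X\succeq0$, and so
$$P\circ P=(P-\widehat X)\circ(P-\widehat X)+(2P-\widehat X)\circ\widehat X\succeq(2P-\widehat X)\circ\widehat X.$$
Evaluating at $\hat x$ and using $P\circ P\preceq_r2P$ gives
$$2P_T\circ X-X\circ X\preceq_r2X.$$
Combining this with (15), we obtain
$$P_T\circ X\preceq_\rho\tfrac32X,\qquad \rho=2\delta n+(L+2)(r+1).$$
Proposition 1, applied to $P_T$, gives $\rho\ge c_0n/8$. Since $2\delta=c_0/16$, we conclude that
$$n\le\frac{16(L+2)}{c_0}(r+1).$$
This proves Proposition 2 and completes the proof of Theorem 3. ∎
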